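\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\AM}{\operatorname{AM}}
\newcommand{\R}{\mathbb{R}}

\title{Why Trace Powers Miss the Log-Determinant:\\ A Proof by Tripling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sao's impossibility theorem says that finitely many trace powers $\tr(A^t)$, at arbitrary real exponents $t>0$, do not determine the log-determinant of a positive definite matrix, and that no continuous estimator built from them is uniformly accurate. We derive both statements from one substitution. Replacing two matrices $A,B$ of equal size by $A\oplus A\oplus 2^{1/t}B$ and $B\oplus B\oplus 2^{1/t}A$ makes their $t$-th trace powers equal, keeps all earlier equalities, and leaves the ratio of their determinants unchanged. The proof needs no linear system, perturbation or genericity argument. It gives explicit diagonal matrices, and the same matrices defeat discontinuous estimators and estimators that use negative powers.
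\end{abstract}

\section{Introduction}

Gaussian likelihoods require $\log\det A$ for a symmetric positive definite (SPD) matrix $A$ that is often too large to factor. Sao~\cite{sao} studied how to estimate this quantity from a few traces $\tr(A^t)$. The central result of that work is an impossibility theorem~\cite[Theorem~6.1]{sao}, which is the reason its estimators must be accompanied by certified bounds. This note asks:

\medskip
\noindent\emph{\textbf{How little is needed to prove that trace powers cannot determine $\log\det A$?}}

\subsection{The Matching Problem}

It is easy to make two sets of traces \emph{nearly} equal while the log-determinants stay far apart, because a tiny eigenvalue barely affects a positive power sum. The work lies in making them \emph{exactly} equal. One must solve several nonlinear equations, possibly with irrational exponents, in positive unknowns. One must then check that the solution has not made the determinants equal too.

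\subsection{Our Approach: One Exponent at a Time}

We reverse the order of these two tasks. We start from two $1\times1$ matrices whose determinants already differ. We then match their trace powers one at a time, by a step that cannot change the determinant ratio. The step is an unbalanced version of Prouhet's doubling construction (Section~\ref{sec:prouhet}).

\subsection{Contributions}

\begin{enumerate}
\item \textbf{What does the proof need?}
Only that traces add and determinants multiply over diagonal blocks. One construction gives both parts of the theorem, with explicit matrices (Theorem~\ref{thm:main}).

\item \textbf{Would discontinuous estimators or inverse traces help?}
No. The same matrices force an error that grows like the logarithm of the condition number (Corollary~\ref{cor:error}).
\end{enumerate}

\paragraph{Scope.}
We reprove the impossibility theorem for every finite set of positive real exponents. The estimators, bounds and noise analysis of~\cite{sao} are not treated. No cited result is used in the proofs.

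\paragraph{Organization.}
Section~\ref{sec:background} fixes notation and discusses earlier arguments. Section~\ref{sec:proof} contains the proof, which relies on Section~\ref{sec:background} only for the definitions in~\eqref{eq:K}. Section~\ref{sec:conclusion} concludes.

\section{Background and Related Work}
\label{sec:background}

\subsection{Problem Setup and Notation}

For an $n\times n$ SPD matrix $A$ with eigenvalues $\lambda_i$ and a real number $s$, write $p_s(A)=\tr(A^s)=\sum_i\lambda_i^s$ and $\AM=p_1(A)/n$. Following~\cite{sao}, put $K_A(s)=\log\bigl(\frac1n\sum_i(\lambda_i/\AM)^s\bigr)$. Thus
\begin{equation}
\label{eq:K}
K_A(s)=\log\frac{p_s(A)}{n}-s\log\frac{p_1(A)}{n},
\qquad
K_A'(0)=\frac{\log\det A}{n}-\log\frac{p_1(A)}{n}.
\end{equation}
Given nodes $T=\{t_1,\dots,t_m\}$, an \emph{estimator} is a function $f:\R^m\to\R$, and its estimate of $K_A'(0)$ is $f(K_A(t_1),\dots,K_A(t_m))$. We write $A\oplus B$ for the block diagonal matrix with blocks $A$ and $B$.

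\subsection{Classical Moment Arguments}

That finitely many moments need not determine a measure is classical~\cite{shohat,karlin}, and the proof of non-identifiability in~\cite{sao} follows this tradition. It chooses $m+3$ support points $x_i$ and positive weights with mean one. It then perturbs the weights along a null vector $v$ of the moment constraints.

That route leaves two further steps. First, it needs $\sum_i v_i\log x_i\ne0$, which~\cite{sao} asserts to hold generically. This can be justified from the linear independence of $\log x$ and the power functions. Second, it produces measures with real weights, whereas the spectrum of a matrix has rational weights. Obtaining matrices takes another argument: if $1$ and the $x_i$ are linearly independent over $\mathbb{Q}$, no rational weights even have mean one.

Saturation is proved in~\cite{sao} with a separate and very short example, $\diag(1,\kappa)$. We keep its idea of letting some normalized eigenvalues tend to zero. Our simplification concerns non-identifiability, and our matrices then exhibit saturation as well.

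\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
& \textbf{Proof in~\cite{sao}} & \textbf{This proof}\\
\midrule
Equal moments & null vector of a linear system & a factor $2-2^{s/t}$ vanishes\\
Positivity & base weights, small perturbation & automatic\\
Unequal targets & genericity & determinant ratio is invariant\\
Objects obtained & weighted measures & explicit diagonal matrices\\
Saturation & second construction & same construction\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Integer Exponents}

For $T=\{1,\dots,m\}$ there is a well-known shortcut. Take a monic polynomial of degree $m+1$ with distinct positive roots and change its constant term slightly. The product of the roots moves, while Newton's identities keep their first $m$ power sums fixed. Mel\'anov\'a, Sturmfels and Winter~\cite{msw} study recovery from power sums with general positive integer exponents. These polynomial methods do not cover arbitrary real nodes, which the theorem allows.

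\subsection{Prouhet's Doubling}
\label{sec:prouhet}

Our step is modeled on Prouhet's construction of multisets with equal sums of like powers~\cite{prouhet,wright}, in the generating-function form due to Lehmer~\cite{lehmer}; see also~\cite{nguyen}. There, multisets $U,V$ are replaced by $U\cup(V+h)$ and $V\cup(U+h)$. This multiplies $\sum_{u\in U}e^{us}-\sum_{v\in V}e^{vs}$ by $1-e^{hs}$, and so adds a zero at $s=0$.

We apply this idea to the logarithms of the eigenvalues, with one extra copy of the unshifted multiset. The factor becomes $2-e^{hs}$, which equals $1$ at the origin and has a zero that can be placed at any node. We know of no earlier use of this variant for the impossibility theorem.

\section{Why Finitely Many Traces Never Suffice}
\label{sec:proof}

\subsection{Two Obstructions from One Construction}

The following is Theorem~6.1 of~\cite{sao}, with the dimension and the size of the discrepancy made explicit.

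\begin{theorem}[Impossibility]
\label{thm:main}
Let $T\subset(0,\infty)$ be finite, and put $d=|T\cup\{1\}|$ and $n=3^d$. There are $n\times n$ diagonal SPD matrices $A_\varepsilon,B_\varepsilon$, for $0<\varepsilon<1$, with the following properties.

\smallskip
\noindent\textbf{\upshape(a) Non-identifiability.}
$K_{A_\varepsilon}(t)=K_{B_\varepsilon}(t)$ for all $t\in T$, but
\[
K'_{A_\varepsilon}(0)-K'_{B_\varepsilon}(0)=\frac{\log\varepsilon}{n}\ne0 .
\]
In particular, no estimator is exact on all SPD matrices.

\smallskip
\noindent\textbf{\upshape(b) Saturation.}
As $\varepsilon\to0$, each $K_{A_\varepsilon}(t)$ with $t\in T$ has a finite limit, while $K'_{A_\varepsilon}(0)\to-\infty$. In particular, along any sequence $\varepsilon\to0$, every continuous estimator remains bounded and its error tends to infinity.
\end{theorem}

\begin{proof}
Start with the $1\times1$ matrices $A=(\varepsilon)$ and $B=(1)$. For each $t\in T\cup\{1\}$ in turn, put $r=2^{1/t}$ and replace $A,B$ by
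\begin{equation}
\label{eq:step}
\boxed{\tilde A=A\oplus A\oplus rB,\qquad \tilde B=B\oplus B\oplus rA.}
\end{equation}
The two matrices always have the same size, so for every real $s$,
\begin{equation}
\label{eq:invariants}
p_s(\tilde A)-p_s(\tilde B)=(2-r^s)\bigl(p_s(A)-p_s(B)\bigr),
\qquad
\frac{\det\tilde A}{\det\tilde B}
=\frac{(\det A)^2\det(rB)}{(\det B)^2\det(rA)}
=\frac{\det A}{\det B}.
\end{equation}
Since $r^t=2$, the step makes the values of $p_t$ equal. It preserves all earlier equalities and the determinant ratio. After $d$ steps we have $n\times n$ matrices with
\begin{equation}
\label{eq:pair}
p_t(A_\varepsilon)=p_t(B_\varepsilon)\quad(t\in T\cup\{1\}),
\qquad
\det A_\varepsilon=\varepsilon\det B_\varepsilon .
\end{equation}

\textbf{(a)} Substitute~\eqref{eq:pair} into~\eqref{eq:K}.

\textbf{(b)} Each diagonal entry of $A_\varepsilon$ has the form $c$ or $c\varepsilon$, with $c>0$ independent of $\varepsilon$. Both forms occur, because the first step gives $\diag(\varepsilon,\varepsilon,r)$ and this remains the leading block. Hence, as $\varepsilon\to0$, we have $\det A_\varepsilon\to0$, while $p_s(A_\varepsilon)$ has a finite positive limit for each $s>0$. Now apply~\eqref{eq:K}.
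\end{proof}

\begin{example}[Nodes $\{1,2\}$]
The step $t=1$ gives $\diag(\varepsilon,\varepsilon,2)$ and $\diag(1,1,2\varepsilon)$. The step $t=2$ then gives
\begin{align*}
A_\varepsilon&=\diag\bigl(\varepsilon,\varepsilon,2,\ \varepsilon,\varepsilon,2,\ \sqrt2,\sqrt2,2\sqrt2\,\varepsilon\bigr),\\
B_\varepsilon&=\diag\bigl(1,1,2\varepsilon,\ 1,1,2\varepsilon,\ \sqrt2\,\varepsilon,\sqrt2\,\varepsilon,2\sqrt2\bigr).
\end{align*}
Both have $p_1=(4+2\sqrt2)(1+\varepsilon)$ and $p_2=12(1+\varepsilon^2)$. Their determinants are $16\sqrt2\,\varepsilon^5$ and $16\sqrt2\,\varepsilon^4$.
\end{example}

\begin{remark}[Why three blocks?]
With $j$ unscaled and $k$ scaled blocks in~\eqref{eq:step}, the trace difference is multiplied by $j-kr^s$ and the determinant ratio is raised to the power $j-k$. The smallest choice that has a zero and preserves the ratio is $j=2$, $k=1$.
\end{remark}

\subsection{Arbitrary Estimators and Negative Powers}

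The construction never used the sign of $t$, and it lets us prescribe the determinant ratio. This gives a stronger conclusion with almost no further work.

\begin{corollary}[Unavoidable error]
\label{cor:error}
Let $S\subset\R\setminus\{0\}$ be finite, and put $C=\prod_{t\in S}2^{1/|t|}$. Let $N\ge3^{|S|}$ and $\kappa>C$. For every function $g:\R^S\to\R$ there is an $N\times N$ SPD matrix $A$, with condition number at most $\kappa$, such that
\[
\bigl|\,g\bigl((p_t(A))_{t\in S}\bigr)-\log\det A\,\bigr|\ \ge\ \tfrac12\log(\kappa/C).
\]
\end{corollary}

\begin{proof}
Take $\varepsilon=C/\kappa$. Starting from $(\varepsilon)$ and $(1)$, apply~\eqref{eq:step} once for each $t\in S$. Then append an identity block to both matrices to reach size $N$. Every eigenvalue is $1$ or $\varepsilon$ times a possibly empty product of distinct factors $2^{1/t}$. Two such products have ratio at most $C$, so both condition numbers are at most $C/\varepsilon=\kappa$.

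By~\eqref{eq:invariants}, the two matrices give $g$ the same input, while their log-determinants differ by $\log(\kappa/C)$. On one of them the error is at least half of this difference.
\end{proof}

For fixed $N$ and fixed $S$ containing $1$, the order $\log\kappa$ is sharp. The arithmetic and geometric means of the eigenvalues both lie in $[\lambda_{\min},\lambda_{\max}]$, so the estimate $N\log(p_1/N)$ has error at most $N\log\kappa$.

\section{Conclusion}
\label{sec:conclusion}

The impossibility theorem reduces to the two identities in~\eqref{eq:invariants}.

\begin{itemize}
\item \textbf{What is gained.}
One explicit family proves non-identifiability and saturation for all positive real nodes. Unbounded error persists without continuity and with negative powers.

\item \textbf{What it costs.}
The dimension $3^d$ is exponential in the number of nodes. The original theorem places no restriction on dimension, and we have not tried to minimize it.
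\end{itemize}

\end{document}
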